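# Dropout-weighted working correlation matrices lose positive definiteness at √n visits under exchangeable errors

Claude

*Autonomous unpublished manuscript*

**Summary.** The joint model selection criteria of Chen et al. (2019) are built on a full model whose stationary working correlation is estimated by inverse probability weighting. That structure was preferred to an unstructured one in order to cope with many visits $T$ relative to the number of subjects $n$. We ask how large $T$ can be before either estimate ceases to be a correlation matrix. We consider a linear marginal model with positively correlated, conditionally i.i.d. errors having eight moments, and logistic dropout with bounded predictors and a per-visit hazard of order $1/T$. In this setting, each estimate is positive definite with probability tending to one if and only if $T=o(\sqrt n)$. If $T/\sqrt n\to c$, with $c$ outside a countable set, the number of negative eigenvalues has a limit law, which we identify. For the unstructured estimate the law comes from a random Schrödinger operator. In a special case with known weights this is a stochastic Airy operator. Finally, a small change to the lag equations makes the stationary estimate positive definite with probability tending to one whenever $T=o(n)$.

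**Key words:** Dropout; Longitudinal data; Missing at random; Positive definiteness; Stochastic Airy operator; Weighted generalized estimating equation.

## 1. Introduction

Generalized estimating equations (Liang and Zeger, 1986) describe the dependence among repeated outcomes by a working correlation matrix. When subjects drop out at random, the weighted equations (WGEE) of Robins, Rotnitzky and Zhao (1995) remove the resulting bias. The correlations are then estimated from weighted products of residuals. Chen et al. (2019) placed these moment equations inside an empirical likelihood and obtained two criteria, JEAIC and JEBIC, that select the mean and the correlation together. Chen et al. (2022) proved selection consistency for criteria of this kind with a fixed number of equations.

In these criteria the empirical likelihood ratio equals one at the fitted full model, which has a stationary correlation. Chen et al. (2019) chose that structure because they expected an unstructured matrix to cause numerical trouble when $T$ is large relative to $n$. This raises a question about their two estimates. For how many visits are they positive definite, and how much is gained by imposing stationarity?

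It is well known that matrices assembled from incomplete pairs can be indefinite. Stambaugh (1997) and Gramacy, Lee and Silva (2007) discuss this for monotone patterns, and Kwon et al. (2017) correct working correlations by shrinkage. The closest quantitative result we know is the threshold of Jurczak and Rohde (2017), which has $T$ proportional to $n$. It concerns uncorrelated coordinates that are missing independently. In a longitudinal study, however, the outcomes share a subject effect, and a subject who leaves misses every later visit.

We show that these two features together lower the threshold to order $\sqrt n$. All results are for a linear marginal model with exchangeable errors and a bounded total dropout hazard, as specified in (C1) and (C2) below. The unstructured and stationary estimates fail at the same order, and we find the limit law for each, with known or fitted weights. The monotone pattern matters: if visits are instead missed independently with a known fixed probability, the stationary estimate is valid for all $T=o(n)$. A modified lag equation recovers that range under dropout.

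Section 2 gives the setting and the results, Section 3 works out explicit cases, and Section 4 discusses limitations. All proofs are in the Supporting Information.

## 2. Methodology

### 2.1 Notation

Subjects $i=1,\dots,n$ are i.i.d., and $T=T_n\to\infty$. We omit $i$ when describing one subject. Let $R_j$ indicate that $Y_j$ is observed.

**(C1)** $Y_j=X_j'\beta_0+e_j$ with $e_j=e(\xi,\eta_j)$. Here $\xi,\eta_1,\eta_2,\dots$ are independent, the $\eta_j$ are identically distributed, and neither their laws nor the function $e$ depend on $n$. We assume $Ee_1=0$, $Ee_1^8<\infty$ and $\rho=\operatorname{corr}(e_1,e_2)\in(0,1)$. The covariates $X_j\in\mathbb R^p$, with $p$ fixed, are uniformly bounded, and $E(X_je_k)=0$ for all $j,k$. Residuals $\hat e_j=Y_j-X_j'\hat\beta$ are computed from any estimator with $\hat\beta-\beta_0=O_p(n^{-1/2})$.

By de Finetti's theorem, every infinite exchangeable sequence has such a representation in law. Write
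$$\phi=Ee_1^2,\qquad b=E(e_1\mid\xi),\qquad \varepsilon_j=e_j-b,\qquad \sigma^2=E\varepsilon_1^2=(1-\rho)\phi .$$
Then $Eb^2=\rho\phi$, and the true correlation matrix is $C=(1-\rho)I+\rho\mathbf 1\mathbf 1'$.

**(C2)** Dropout is monotone and $R_1=1$. Given the complete data $\mathcal D=(\xi,\eta,X)$, the probabilities $\lambda_j=\Pr(R_j=1\mid R_{j-1}=1,\mathcal D)$ satisfy
$$\operatorname{logit}\lambda_j=\log T+H_j'\theta_0,\qquad H_j=H(j/T,\xi,\eta_{j-1}).$$
The parameter $\theta_0$ and the vector function $H$ are fixed, and $H$ is bounded and continuous in its first argument. The vector $H_j$ is observed when $R_{j-1}=1$. With
$$H(t)=H(t,\xi,\eta_1),\qquad h(t)=e^{-H(t)'\theta_0},\qquad \Lambda(t)=\int_0^tE\{h(u)\mid\xi\}\,du,$$
the matrix $\mathcal I=\int_0^1E\{e^{-\Lambda(t)}h(t)H(t)H(t)'\}\,dt$ is nonsingular.

The offset $\log T$ can be absorbed in an intercept. It keeps the probability of completing the study away from zero and one. Dropout may depend on baseline variables and on the preceding visit.

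### 2.2 Weighted correlation estimates

Let $\omega_k=\lambda_2\cdots\lambda_k$, $\omega_1=1$ and $w_k=R_k/\omega_k$. The weights $\hat w_k$ replace $\theta_0$ by $\hat\theta$. For *fitted weights*, $\hat\theta$ maximizes the logistic partial likelihood. For *known weights*, $\hat\theta=\theta_0$. Put
$$\hat M_{jk}=\frac1n\sum_{i=1}^n\hat w_{i,j\vee k}\,\hat e_{ij}\hat e_{ik},\qquad \hat\phi=\frac{n}{nT-p}\sum_{j=1}^T\hat M_{jj}.$$
The unstructured and stationary estimates of Chen et al. (2019) have unit diagonal and off-diagonal entries
$$\hat C^{\rm UN}_{jk}=\frac{n\hat M_{jk}}{(n-p)\hat\phi},\qquad \hat C^{\rm ST}_{jk}=\hat\rho_{|j-k|},\quad\text{where}\quad \hat\rho_l=\frac{\sum_{k>l}\hat M_{k-l,k}}{(T-l-p/n)\hat\phi}. \tag{1}$$

### 2.3 Positive definiteness

#### 2.3.1 Overview of existing results

Jurczak and Rohde (2017, Corollary 3.4) consider i.i.d. centered coordinates with four moments, each observed independently with probability $\pi_0$, and let $T/n\to y\in(0,1)$. The pairwise covariance estimate is eventually positive definite if $\pi_0>1-(1-\sqrt y)^2$, and indefinite under the reverse inequality. More recently, Cheng et al. (2026) studied spiked eigenvalues with missing observations, and Li et al. (2026) studied Gram matrices, which cannot be indefinite.

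Error bounds for weighted covariance estimates are given by Lounici (2014) and, for dependent missingness, by Park, Wang and Lim (2021). In our setting each entry has error of order $n^{-1/2}$, so a Frobenius bound already shows that $T=o(\sqrt n)$ is sufficient. The size of the error does not decide necessity. With complete data the error is typically of order $T/\sqrt n$ too, yet $\hat M$ is always positive semidefinite.

#### 2.3.2 The limiting quadratic forms

All entries $\hat M_{jk}$ with $j<k$ use the subjects and weights of visit $k$. They therefore share one error in estimating $Eb^2$, and this error moves like a random walk as $k$ increases. To describe it, define the continuously differentiable functions
$$\gamma(t)=E\{b^4(e^{\Lambda(t)}-1)\},\qquad \zeta(t)=E\{b^2\varepsilon_1^2e^{\Lambda(t)}\},\qquad a(t)=E\Big\{b^2\int_0^th(u)H(u)\,du\Big\}.$$
Put $\psi(t)=t\dot\zeta(t)/\sigma^2$, where a dot denotes a derivative. Then $\dot\gamma>0$ and $\psi\ge0$.

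Let $(W,S)$ be centered and jointly Gaussian, with $W$ continuous and
$$\operatorname{cov}\{W(s),W(t)\}=\gamma(s\wedge t),\qquad \operatorname{cov}\{W(t),S\}=a(t),\qquad \operatorname{var}S=\mathcal I .$$
Set $Z=W$ for known weights and $Z=W-a'\mathcal I^{-1}S$ for fitted weights. Let $\bar Z(u)=(1-u)^{-1}\int_u^1Z(t)\,dt$.

Let $L_0^2$ be the space of functions in $L^2[0,1]$ with integral zero. For $f\in L^2_0$, the function $A(t)=\int_0^tf$ vanishes at both endpoints. For $c\ge0$ define
$$Q^{\rm UN}_c(f)=\sigma^2\int_0^1\dot A^2\,dt-c\int_0^1A^2\,dZ-c^2\int_0^1\psi A^2\,dt, \tag{2}$$
$$Q^{\rm ST}_c(f)=\sigma^2\int_0^1f^2\,dt+c\int_0^1\!\!\int_0^1\bar Z(|s-t|)f(s)f(t)\,ds\,dt. \tag{3}$$
The integral against $dZ$ is defined by parts, as $-2\int ZA\dot A\,dt$.

For $\bullet\in\{\rm UN,ST\}$, let $N^\bullet(c)$ be the largest dimension of a subspace of $L_0^2$ on which $Q_c^\bullet$ is negative definite. It is finite, because the operator of each form is $\sigma^2I$ plus a compact operator. Put $P^\bullet(c)=\Pr\{N^\bullet(c)=0\}$. Call $c$ *regular* if, almost surely, zero is not an eigenvalue of that operator.

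#### 2.3.3 Asymptotic properties

**Theorem 1.** *Assume (C1) and (C2), with known or fitted weights, and let $\bullet\in\{\rm UN,ST\}$.*

1. *All but countably many $c\in[0,\infty)$ are regular. If $T/\sqrt n\to c$ and $c$ is regular, the number of negative eigenvalues of $\hat C^\bullet$ converges in distribution to $N^\bullet(c)$, and $\Pr(\hat C^\bullet\succ0)\to P^\bullet(c)$.*
2. *The function $P^\bullet$ is nonincreasing, is less than one for every $c>0$, and has limits one at $0$ and zero at $\infty$.*
3. *$\Pr(\hat C^\bullet\succ0)\to1$ if and only if $T=o(\sqrt n)$. If $T/\sqrt n\to\infty$, then $\Pr(\hat C^\bullet\succ0)\to0$.*

Thus stationarity changes the limit law but not the order of the threshold. The last term of (2) comes from products of the subject effect with the visit-level noise. Averaging along diagonals removes that term but leaves $Z$. For the unstructured estimate, the last term governs the limit law when $c$ is large.

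**Theorem 2.** *Assume (C1) and (C2).*

1. *With known or fitted weights, almost surely*
$$\lim_{c\to\infty}\frac{N^{\rm UN}(c)}{c}=\frac1{\pi\sigma}\int_0^1\sqrt{\psi(t)}\,dt .$$
2. *With known weights, every $c$ is regular for $Q^{\rm UN}$, and*
$$\lim_{c\to\infty}c^{-2}\log P^{\rm UN}(c)=-\frac12\int_0^1\frac{\psi(t)^2}{\dot\gamma(t)}\,dt .$$

Theorem 2 concerns the limit law, so $c\to\infty$ is taken after $n\to\infty$.

#### 2.3.4 A modified lag equation

The shared error cancels if we compare products that end at the same visit. Under any stationary correlation, the true weights give
$$E\{w_ke_k(e_{k-l}-e_{k-1})\}=\phi(\rho_l-\rho_1).$$
This suggests the estimate
$$\tilde\rho_l=\hat\rho_1+\frac{1}{(T-l)\hat\phi}\sum_{k>l}\big(\hat M_{k-l,k}-\hat M_{k-1,k}\big). \tag{4}$$
Let $\tilde C$ be the symmetric Toeplitz matrix with unit diagonal and these lag values. Removing a subject effect by differencing is familiar from the variogram (Diggle, 1988).

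**Theorem 3.** *Assume (C1) and $T=o(n)$.*

1. *Under (C2), with known or fitted weights, $C^{-1/2}\tilde CC^{-1/2}-I\to0$ in operator norm, in probability. In particular, $\Pr(\tilde C\succ0)\to1$.*
2. *Suppose instead that the $R_j$ are i.i.d. Bernoulli with known parameter $\pi_0\in(0,1]$, independent of $\mathcal D$. In $\hat M$ use the weights $R_jR_k/\pi_0^2$ for $j\ne k$ and $R_j/\pi_0$ for $j=k$. Then the same conclusion holds for the unmodified $\hat C^{\rm ST}$.*

Compare part 2 with Theorem 1. Asymptotically, the stationary estimate tolerates any fixed fraction of independently missed visits better than any positive fraction of dropouts.

## 3. Explicit cases

Throughout this section, assume (C1), $E(\varepsilon_1^2\mid\xi)=\sigma^2$ and known weights. Let dropout be independent of the data, with limiting retention $e^{-\Lambda(t)}=1/(1+\alpha t)$, where $\alpha>0$. This is (C2) with $H(t)=(1,\log(1+\alpha t))'$ and $\theta_0=(-\log\alpha,1)'$. Write $r=\rho/(1-\rho)$ and $\kappa=Eb^4/(Eb^2)^2$. Then
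$$\gamma(t)=\kappa(\rho\phi)^2\alpha t,\qquad \psi(t)=\rho\phi\,\alpha t. \tag{5}$$

### 3.1 Case 1: the stochastic Airy operator

The stochastic Airy operator with parameter $\beta_A>0$ is
$$-\frac{d^2}{dx^2}+x+\frac{2}{\sqrt{\beta_A}}\dot{\mathcal B}(x),$$
where $\mathcal B$ is standard Brownian motion. On the half-line with a Dirichlet condition, the negative of its lowest eigenvalue has the Tracy–Widom law $TW_{\beta_A}$ (Ramírez, Rider and Virág, 2011).

**Corollary 1.** *In the setting of this section, let $T/\sqrt n\to c\in(0,\infty)$, and put*
$$\beta_A=\frac{4(1-\rho)}{\kappa\rho},\qquad L=(r\alpha c^2)^{1/3}.$$
*The number of negative eigenvalues of $\hat C^{\rm UN}$ converges in distribution to the number of eigenvalues below $L$ of the stochastic Airy operator on $[0,L]$ with Dirichlet conditions. Moreover, $P^{\rm UN}(c)\ge\Pr(TW_{\beta_A}<-L)$, and*
$$\log P^{\rm UN}(c)\sim-\frac{\alpha c^2}{6\kappa}\qquad(c\to\infty).$$

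The last exponent does not depend on $\rho$. By Lemma 3.2 of Ramírez et al. (2011), $P^{\rm UN}(c)$ is also the probability that the diffusion
$$dy=(x-L-y^2)\,dx+2\beta_A^{-1/2}\,d\mathcal B,\qquad y(0)=+\infty,$$
does not reach $-\infty$ on $[0,L]$.

### 3.2 Case 2: a Gaussian subject effect

Let $\kappa=3$. Test (2) with $A=\sin\pi t$, and add the values of (3) at $\cos2\pi t$ and $\sin2\pi t$. By identity (B.4) below,
$$P^{\rm UN}(c)\le\Phi\Big(\frac{\pi^2-r\alpha c^2/2}{r\sqrt{4.5\,\alpha c^2}}\Big),\qquad P^{\rm ST}(c)\le\Phi\Big(\frac{2\pi^2}{r\sqrt{4.5\,\alpha c^2}}\Big),$$
where $\Phi$ is the standard normal distribution function.

Take $\alpha=1/2$, so that one third of the subjects drop out, and $c=2$, the ratio for $n=100$ and $T=20$. The table gives the resulting lower bounds on the limiting probability of an indefinite estimate. They are bounds on the limit law, not finite-sample frequencies.

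| Estimate | $\rho=0.7$ | $\rho=0.8$ | $\rho=0.9$ |
|---|---|---|---|
| Unstructured | 0.14 | 0.31 | 0.48 |
| Stationary | 0.002 | 0.049 | 0.23 |

## 4. Discussion

The stationary model has $T-1$ correlation parameters in place of $T(T-1)/2$. Under (C1) and (C2), its weighted estimate nevertheless needs $n\gg T^2$ to be positive definite, as the unstructured estimate does. This happens with bounded weights and a correct dropout model. The moment equations behind (4) are unbiased for every stationary structure, so they can replace the equations for lags $l\ge2$ in the full estimating function of Chen et al. (2019). For an unstructured matrix, the sequential regressions of Anderson (1957) are the classical way to retain positivity.

Our results concern the working matrices. They do not settle the selection behavior of JEAIC or JEBIC as $T$ grows. We have also not treated mean-dependent variance functions, random slopes or serially correlated noise.

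## Supporting Information

We write $\lesssim$ for an inequality up to a constant that does not depend on $n$, $T$ or the indices. The operator and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$. Put
$$c_n=T/\sqrt n,\qquad \tau_n=\sqrt{T/n}+T/n,\qquad \delta=\hat\theta-\theta_0 .$$
Note that $\tau_n=o(c_n)$. Lemmas 1–3 need no relation between $T$ and $n$.

### Appendix A. Expansion of the weighted products

Define
$$d_k=\sum_{l=2}^k(1-\lambda_l)H_l,\qquad s=\sum_{l=2}^TR_{l-1}(R_l-\lambda_l)H_l,\qquad a_{T,k}=E(b^2d_k).$$

**Lemma 1.**

(a) *The $w_k$ are uniformly bounded. They satisfy $E(w_k\mid\mathcal D)=1$, $E(w_jw_k\mid\mathcal D)=1/\omega_{j\wedge k}$, $E\{(w_k-w_j)^2\mid\mathcal D\}\lesssim|k-j|/T$ and $E\{(w_k-1)s\mid\mathcal D\}=d_k$.*

(b) *Let $V$ be a product of at most four factors from $b,\varepsilon_1,\dots,\varepsilon_T$, in which $\nu$ of the $\varepsilon_j$ occur exactly once. Then $|E(V/\omega_k)|\lesssim T^{-\nu}$.*

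(c) *If $k/T\to t$, then $1/\omega_k\to e^{\Lambda(t)}$ and $d_k\to\int_0^tE\{h(u)H(u)\mid\xi\}\,du$, boundedly and in probability.*

(d) *For fitted weights, $\sqrt n\,\delta=\mathcal I^{-1}n^{-1/2}\sum_is_i+o_p(1)$. For $|\delta|\le1$, we have $\hat w_k=w_k\{1-d_k'\delta+O(|\delta|^2)\}$ uniformly.*

*Proof.* With $h_l=e^{-H_l'\theta_0}$,
$$1/\omega_k=\prod_{l=2}^k(1+h_l/T). \tag{A.1}$$
This is bounded and has increments $O(1/T)$. Given $\mathcal D$, the sequence $w_k$ is a martingale with increments $(R_l-\lambda_lR_{l-1})/\omega_l$. The $l$th increment has covariance $(1-\lambda_l)H_l$ with the $l$th term of $s$, and is uncorrelated with the other terms. This proves (a).

Given $\xi$, the expectation in (b) factorizes over $\eta_1,\eta_2,\dots$ by (A.1). An $\varepsilon_j$ that occurs once contributes either zero or $T^{-1}E(\varepsilon_jh_{j+1}\mid\xi)$. Hence $|E(V/\omega_k)|\lesssim T^{-\nu}E|V|$, which proves (b).

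Given $\xi$, both $\log(1/\omega_k)$ and $d_k$ are sums of independent terms of size $O(1/T)$. Up to $O(1/T)$, their conditional means are Riemann sums for $\Lambda(t)$ and for the integral in (c). Chebyshev's inequality gives (c).

Each subject's log partial likelihood is concave. Its first three derivatives are bounded on compact sets, uniformly in $T$, because $1-\lambda_l=O(1/T)$ and dropout occurs at most once. Its information is $E\sum_l\omega_{l-1}\lambda_l(1-\lambda_l)H_lH_l'$, which tends to $\mathcal I$ by (c). The standard expansion for the maximizer of a concave criterion (Hjort and Pollard, 1993) gives the first claim of (d). The second follows because $\log(1/\omega_k)$ has gradient $-d_k$ at $\theta_0$ and a bounded Hessian nearby. ∎

Let
$$v_k=\frac1n\sum_iw_{ik}b_i^2,\qquad Z_{n,k}=\sqrt n\,(v_k-v_1-a_{T,k}'\delta).$$
Define $T\times T$ matrices by
$$K_{jk}=\frac{Z_{n,j\vee k}}{\sqrt n},\qquad B_{jk}=\frac1n\sum_iw_{i,j\vee k}\,b_i\varepsilon_{ij},\qquad G_{jk}=\frac{1\{j\ne k\}}n\sum_iw_{i,j\vee k}\,\varepsilon_{ij}\varepsilon_{ik}.$$
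Both $B$ and $G$ have mean zero.

Call an array $\Delta$ *small* if, with probability tending to one, $|\Delta_{jk}|\le U_nV_{jk}$ for all $j,k$, where $U_n=O_p(1)$ and $EV_{jk}^2\lesssim n^{-2}+(nT^2)^{-1}$. A small array has $\|\Delta\|_F=O_p(\tau_n)$.

**Lemma 2.** *We have $\hat\phi\to\phi$ and $v_1\to\rho\phi$ in probability. For $j\neq k$,*
$$\hat M_{jk}=v_1+K_{jk}+B_{jk}+B_{kj}+G_{jk}+\Delta_{jk} \tag{A.2}$$
*with $\Delta$ small. This remains true if the entries $\hat M_{jk}$ are multiplied by factors that are uniformly $1+O(1/n)$.*

*Proof.* Put $\delta_\beta=\hat\beta-\beta_0$. For $j\le k$ and $|\delta|,|\delta_\beta|\le1$, Lemma 1(d) gives
$$\begin{aligned}\hat w_k\hat e_j\hat e_k={}&w_ke_je_k-\delta'w_kd_ke_je_k-\delta_\beta'w_k(X_je_k+X_ke_j)\\&+O\{(|\delta|^2+|\delta_\beta|^2)(1+|e_j|)(1+|e_k|)\}.\end{aligned}$$
Let $j<k$ and average over subjects.

- The first term gives $v_k+B_{jk}+B_{kj}+G_{jk}$.
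- The average of $w_kd_ke_je_k$ has variance $O(1/n)$. Its mean is $a_{T,k}+O(1/T)$, because at most one term of $d_k$ depends on $(\eta_j,\eta_k)$.
- The average of $w_k(X_je_k+X_ke_j)$ has mean zero and variance $O(1/n)$.

Since $\delta$ and $\delta_\beta$ are $O_p(n^{-1/2})$, (A.2) follows.

The expansion also bounds every $|\hat M_{jk}|$ by a variable with bounded second moment, which gives the last claim. Finally, $T^{-1}\sum_jw_je_j^2$ has mean $\phi$ and bounded variance, so the case $j=k$ gives $\hat\phi\to\phi$. The limit of $v_1$ is the law of large numbers. ∎

**Lemma 3.**

(a) *For any nonrandom vector $u$, index map $k(\cdot)$ and matrix $U$,*
$$E\Big(\sum_ju_jB_{j,k(j)}\Big)^2\lesssim\frac{|u|^2}n,\qquad E\Big(\sum_{j,k}U_{jk}G_{jk}\Big)^2\lesssim\frac{\|U\|_F^2}n .$$

(b) *$E(B_{jk}-B_{jl})^2+E(v_k-v_l)^2\lesssim|k-l|/(nT)$, and $|a_{T,k}-a_{T,l}|\lesssim|k-l|/T$.*

(c) *The process $Z_n(t)=Z_{n,\lceil tT\rceil}$ converges in distribution to $Z$ in $L^2[0,1]$.*

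*Proof.* Consider one subject and apply Lemma 1(a,b). The variables $w_{j\vee k(j)}b\varepsilon_j$ have variances $O(1)$ and covariances $O(T^{-2})$. The variables $w_k\varepsilon_j\varepsilon_k$, $j<k$, have variances $O(1)$. Their covariances are $O(T^{-2})$ for pairs sharing one index and $O(T^{-4})$ for disjoint pairs. Both covariance matrices therefore have bounded absolute row sums, which proves (a). Part (b) follows from Lemma 1(a) and the definition of $d_k$.

For (c), write $\sqrt n(v_k-v_1)=n^{-1/2}\sum_ib_i^2(w_{ik}-1)$. The summands at visits $j$ and $k$ have covariance $E\{b^4(1/\omega_{j\wedge k}-1)\}$. The summand at visit $k$ has covariance $a_{T,k}$ with $s$. Lemma 1(c,d) and Lyapunov's theorem give convergence of the finite-dimensional distributions.

By (b), replacing $Z_n$ by its step approximation on a grid of mesh $1/m$ causes an $L^2$ error $O_p\{(m^{-1}+T^{-1})^{1/2}\}$, uniformly in $m$. Letting $n\to\infty$ and then $m\to\infty$ proves (c). ∎

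Identify $x\in\mathbb R^T$ isometrically with the function $\sqrt T\,x_{\lceil tT\rceil}$. A matrix $U$ then becomes the operator with kernel $TU_{\lceil sT\rceil,\lceil tT\rceil}$, and both matrix norms are preserved.

Let $\mathcal K^{\rm UN}$, $\mathcal K^{\rm ST}$ and $\mathcal P$ be the operators with kernels
$$Z(s\vee t),\qquad \bar Z(|s-t|),\qquad \Psi(s\wedge t),\quad\text{where }\Psi(t)=\sigma^{-2}\int_0^1\zeta(u\vee t)\,du .$$
We have $\dot\Psi=\psi$. For $f\in L_0^2$, integration by parts gives
$$\langle f,\mathcal K^{\rm UN}f\rangle=-\int A^2\,dZ,\qquad \langle f,\mathcal Pf\rangle=\int\psi A^2\,dt .$$
Thus (2) and (3) are the forms of $\sigma^2I+c\mathcal K^{\rm UN}-c^2\mathcal P$ and $\sigma^2I+c\mathcal K^{\rm ST}$, restricted to $L_0^2$.

**Lemma 4.** *Suppose $c_n\to c<\infty$. Then $\|B\|+\|K\|=O_p(1)$, and each of*
$$\|G\|,\quad \|B^2\|,\quad \|KB\|,\quad T^{-1/2}|B'\mathbf 1|,\quad \|\sigma^{-2}B'B-c^2\mathcal P\|$$
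*tends to zero in probability.*

*Proof.* Lemma 3 gives $\|B\|_F+\|K\|_F=O_p(c_n)$ and $E|B'\mathbf 1|^2/T\lesssim T/n\to0$.

Let $\Pi$ be the projection that averages over $m$ consecutive blocks of nearly equal length. By Lemma 3(a), $E\|\Pi B\|_F^2\lesssim mT/n$. By Lemma 3(b), $\|B(I-\Pi)\|_F$ and $\|K(I-\Pi)\|_F$ are $O_p(m^{-1/2})$, uniformly in $m\le T$. For $U=B$ or $U=K$,
$$\|UB\|\le\|U(I-\Pi)\|\,\|B\|+\|U\|\,\|\Pi B\|.$$
Letting $n\to\infty$ and then $m\to\infty$ gives the claims about $B^2$ and $KB$.

Next, let $\bar U$ be the average of $n$ i.i.d. centered matrices $U_i$. Separate the terms $U_i'U_i$ of $\bar U'\bar U$ from the terms $U_i'U_l+U_l'U_i$ with $i<l$. After centering, all these terms are uncorrelated, so
$$E\|\bar U'\bar U-n^{-1}EU_1'U_1\|_F^2\le n^{-3}E\|U_1\|_F^4+2n^{-2}\|EU_1U_1'\|_F^2. \tag{A.3}$$
For $\bar U=B$ or $\bar U=G$, the eighth moment in (C1) gives $E\|U_1\|_F^4\lesssim T^4$. By Lemma 1(a,b), $EU_1U_1'$ has diagonal entries $O(T)$ and other entries $O(1/T)$. The right side of (A.3) is therefore $O(T^4/n^3+T^3/n^2)=o(1)$.

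For the symmetric matrix $G$, this gives $\|G\|^2\le\|G^2\|_F=O(T^{3/2}/n)+o_p(1)=o_p(1)$. For $B$, the kernel of $EB'B$ on cell $(k,l)$ is
$$c_n^2\,\frac1T\sum_jE\big(b^2\varepsilon_j^2/\omega_{j\vee(k\wedge l)}\big).$$
By Lemma 1(c) it converges boundedly to $c^2\sigma^2\Psi(s\wedge t)$, and hence in Hilbert–Schmidt norm. ∎

### Appendix B. Proof of Theorem 1

For a bounded self-adjoint operator, let $\mu_k$ be the infimum, over $k$-dimensional subspaces, of the largest Rayleigh quotient on the subspace. It is 1-Lipschitz in operator norm. The next lemma shows that the large eigenvalue of $C$ acts as a constraint.

**Lemma 5.** *Let $\mathcal A_n\to\mathcal A$ in norm be bounded self-adjoint operators on $L^2[0,1]$. Let $u_n\to1$ in $L^2$ and $\ell_n\to\infty$. Then*
$$\mu_k(\mathcal A_n+\ell_nu_n\otimes u_n)\to\mu_k(\mathcal A|_{L_0^2}),$$
*where $\mathcal A|_{L_0^2}$ is the compression of $\mathcal A$ to $L_0^2$.*

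*Proof.* Normalize $u_n$ and conjugate by rotations that tend to the identity. By the Lipschitz property we may then take $u_n=1$ and $\mathcal A_n=\mathcal A$. Restricting to subspaces of $L_0^2$ gives the upper bound.

For the lower bound, write $f=g+x$ with $g\in L_0^2$ and $x$ constant. For any $\chi>0$,
$$\langle f,\mathcal Af\rangle+\ell_nx^2\ge\langle g,\mathcal Ag\rangle-\chi\|g\|^2+\big(\ell_n-\|\mathcal A\|-\|\mathcal A\|^2/\chi\big)x^2 .$$
The right side is a direct sum. For large $n$ its $k$th value is $\mu_k(\mathcal A|_{L_0^2})-\chi$. ∎

**Step 1: matrix expansions.** Let $\mathcal T$ be the map that averages each diagonal of a matrix. It is an orthogonal projection for the Frobenius norm. Applying Lemma 3(a) to each of the $2T-1$ diagonals gives $E\|\mathcal TB\|_F^2+E\|\mathcal TG\|_F^2\lesssim T/n$. The main diagonals of $K$ and $B$ have Frobenius norm $O_p(\sqrt{T/n})$. Hence (1) and Lemma 2 give
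$$\hat\phi\hat C^{\rm UN}=(\hat\phi-v_1)I+v_1\mathbf 1\mathbf 1'+K+B+B'+G+O_p(\tau_n), \tag{B.1}$$
$$\hat\phi\hat C^{\rm ST}=(\hat\phi-v_1)I+v_1\mathbf 1\mathbf 1'+\mathcal TK+O_p(\tau_n), \tag{B.2}$$
with remainders measured in Frobenius norm. Also $\hat\phi-v_1\to\sigma^2$ in probability.

The kernel of $K/c_n$ is $Z_n(s\vee t)$, and the map $z\mapsto z(s\vee t)$ has norm at most $\sqrt2$ between the $L^2$ spaces. So $K/c_n$ converges in distribution to $\mathcal K^{\rm UN}$ in Hilbert–Schmidt norm. For continuous $z$, the diagonal averages of the discretized kernel converge uniformly to $\bar z(|s-t|)$. Since $\mathcal T$ is a contraction and $Z$ is continuous, $\mathcal TK/c_n$ likewise converges to $\mathcal K^{\rm ST}$.

**Step 2: removing the cross term.** Suppose $c_n\to c<\infty$ and put $J=I-B/\sigma^2$. We have $J(I+B/\sigma^2)=I-B^2/\sigma^4$, so by Lemma 4, $J$ is invertible with probability tending to one. Multiplying out,
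$$J'(\sigma^2I+B+B')J=\sigma^2I-\sigma^{-2}B'B+O\{\|B^2\|(1+\|B\|)\},$$
$$J'KJ=K+O\{\|KB\|(1+\|B\|)\}.$$
Therefore, in operator norm,
$$\hat\phi\,J'\hat C^{\rm UN}J=\sigma^2I+K-\sigma^{-2}B'B+v_1(J'\mathbf 1)(J'\mathbf 1)'+o_p(1). \tag{B.3}$$
By Sylvester's law of inertia, this congruence preserves the numbers of negative and zero eigenvalues.

**Step 3: the limit law.** Regard (B.2) and (B.3) as operators, extended by $\sigma^2I$ on the orthogonal complement of the step functions. The extension adds no nonpositive eigenvalue.

The rank-one terms have the form in Lemma 5 with $\ell_n=Tv_1$. Indeed, $T^{-1/2}\mathbf 1$ is the constant function 1, and $T^{-1/2}J'\mathbf 1$ converges to it by Lemma 4. By Step 1, Lemmas 4 and 5, and the extended continuous mapping theorem, each $\mu_k$ converges in distribution to $\mu_k(Q_c^\bullet)$.

There are at least $k$ negative eigenvalues exactly when $\mu_k<0$, and positive definiteness means $\mu_1>0$. If $c$ is regular, no $\mu_k(Q_c^\bullet)$ has an atom at zero. This proves the convergence in part 1. For every finite $c$, regular or not, the portmanteau theorem gives
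$$\limsup\Pr(\hat C^\bullet\succ0)\le\Pr\{\mu_1(Q_c^\bullet)\ge0\}=P^\bullet(c).$$

**Step 4: regular values.** For $f\ne0$, the quantity $Q_c^\bullet(f)/c$ is strictly decreasing in $c>0$. So $N^\bullet$ is nondecreasing.

Suppose zero is an eigenvalue at $c$. Add a null vector to the negative eigenspace. On the resulting space, $Q^\bullet_{c'}$ is negative definite for every $c'>c$, so $N^\bullet$ jumps at $c$. A nonregular $c$ is therefore an atom of one of the random variables $\inf\{c':N^\bullet(c')\ge k\}$, $k\ge1$. There are only countably many such atoms. Clearly $c=0$ is regular.

**Step 5: negative directions.** Put
$$g_k=\int_0^1(\cos2\pi kt-1)\,dZ(t)=2\pi k\int_0^1Z(t)\sin2\pi kt\,dt .$$
Let $f_{0k}=\pi k\cos\pi kt$, $f_{1k}=\cos2\pi kt$ and $f_{2k}=\sin2\pi kt$, all of which lie in $L_0^2$. Then
$$\langle f_{0k},\mathcal K^{\rm UN}f_{0k}\rangle=\frac{g_k}2,\qquad \sum_{l=1}^2\langle f_{lk},\mathcal K^{\rm ST}f_{lk}\rangle=\frac{g_k}{2\pi^2k^2}. \tag{B.4}$$
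The first identity uses $A=\sin\pi kt$. In the second, the sum equals $2\int_0^1(1-u)\bar Z(u)\cos2\pi ku\,du$, and Fubini's theorem gives the stated value.

We claim that $\inf_kg_k=-\infty$ almost surely. Let $y_k=\int_0^1\cos2\pi kt\,dW$. Since $a$ is continuously differentiable, $g_k-y_k$ is almost surely bounded in $k$. By the Riemann–Lebesgue lemma, $\operatorname{var}y_k\to\gamma(1)/2>0$, and $\operatorname{cov}(y_k,y_l)\to0$ as $l\to\infty$ for fixed $k$. Choose a subsequence whose pairwise correlations are at most $1/2$. A standard Gaussian sequence with all correlations equal to $1/2$ is almost surely unbounded below. By Slepian's inequality, so is our subsequence, which proves the claim.

By (B.4), $\mathcal K^\bullet$ almost surely has a negative direction in $L_0^2$. Hence $P^\bullet(c)\to0$ as $c\to\infty$. Some $g_k$ has positive variance and so falls below any given level with positive probability. Hence $P^\bullet(c)<1$ for every $c>0$. The operators are almost surely bounded, so $P^\bullet(c)\to1$ as $c\to0$. Together with Step 4, this proves part 2.

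**Step 6: the case $c_n\to\infty$.** For $f\in L_0^2$, let $x$ be the vector corresponding to its cell averages. Then $x'\mathbf 1=0$ and $|x|\le\|f\|$. Lemma 3(a) gives $x'Bx=O_p(\sqrt{T/n})$ and $x'Gx=O_p(n^{-1/2})$.

Since $\tau_n=o(c_n)$, (B.1) and (B.2) show that $c_n^{-1}\hat\phi\,x'\hat C^\bullet x$ converges in distribution to $\langle f,\mathcal K^\bullet f\rangle$, jointly for finitely many $f$. By (B.4), for every $m$,
$$\limsup\Pr(\hat C^\bullet\succ0)\le\Pr(g_1\ge0,\dots,g_m\ge0).$$
By Step 5, the right side tends to zero as $m\to\infty$.

Finally, part 1 with $c=0$ shows that $T=o(\sqrt n)$ is sufficient in part 3. If $T\ne o(\sqrt n)$, then $c_n\to c\in(0,\infty]$ along a subsequence. Along it, Steps 3, 5 and 6 keep the probability of positive definiteness away from one. ∎

### Appendix C. Proofs of Theorem 2 and Corollary 1

The splitting of the noise and the test-function bound below adapt devices of Ramírez et al. (2011).

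Let $z$ be continuous and $0<\chi<1$. Write $z=z_1+z_2$, with $z_1$ continuously differentiable and $\|z_2\|_\infty\le\chi\sigma/2$. Then
$$c\Big|\int A^2dz\Big|\le c\|\dot z_1\|_\infty\|A\|^2+c\chi\sigma\|A\|\,\|\dot A\|.$$
So for all $c\ge c_0(z,\chi)$ and all admissible $A$,
$$c\Big|\int A^2dz\Big|\le\chi\sigma^2\|\dot A\|^2+\chi c^2\|A\|^2. \tag{C.1}$$

*Part 1.* By (C.1), for large $c$ the form $Q_c^{\rm UN}$ lies between the two forms
$$(1\mp\chi)\sigma^2\|\dot A\|^2-c^2\int(\psi\pm\chi)A^2 .$$
Weyl's law states that, for continuous $V$, the operator $-d^2/dt^2-c^2V$ on $[0,1]$ has $(c/\pi)\int\sqrt{V_+}+o(c)$ negative Dirichlet eigenvalues. Apply it to both forms and let $\chi\to0$.

*Part 2: regularity.* Write $W=W^\circ+x\gamma$, where $x=W(1)/\gamma(1)$ is Gaussian and independent of $W^\circ$. For $c>0$ and $f\neq0$, the value $Q_c^{\rm UN}(f)$ is strictly decreasing in $x$. By the argument of Step 4, given $W^\circ$ only countably many $x$ produce a zero eigenvalue. So $c$ is regular.

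*Part 2: upper bound.* The bound is trivial if $\psi\equiv0$. Otherwise fix $A$ with $\int\psi A^2>0$. The event $N^{\rm UN}(c)=0$ implies
$$-\int A^2dW\ge c\int\psi A^2-\sigma^2\|\dot A\|^2/c .$$
The left side is normal with variance $\int A^4\dot\gamma$. Thus
$$\limsup_{c\to\infty}c^{-2}\log P^{\rm UN}(c)\le-\frac{(\int\psi A^2)^2}{2\int A^4\dot\gamma}.$$
Now let $A^2\to\psi/\dot\gamma$ in $L^2$.

*Part 2: lower bound.* Put $q=\psi+\chi$ and $\widetilde W(t)=W(t)+c\int_0^tq$. Let $\widetilde\Pr$ be the measure under which $\widetilde W$ has the original law of $W$. Then
$$Q_c^{\rm UN}(f)=\sigma^2\|\dot A\|^2-c\int A^2d\widetilde W+\chi c^2\|A\|^2,$$
so (C.1) gives $\widetilde\Pr\{N^{\rm UN}(c)=0\}\to1$. By the Cameron–Martin formula,
$$\frac{d\Pr}{d\widetilde\Pr}=\exp\Big(c\int\frac q{\dot\gamma}\,d\widetilde W-\frac{c^2}2\int\frac{q^2}{\dot\gamma}\Big).$$
The stochastic integral is nonnegative with $\widetilde\Pr$-probability $1/2$. Therefore
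$$P^{\rm UN}(c)\ge\{1/2-o(1)\}\exp\Big(-\frac{c^2}2\int\frac{q^2}{\dot\gamma}\Big).$$
Taking logarithms and letting $c\to\infty$ and then $\chi\to0$ completes the proof. ∎

*Proof of Corollary 1.* Insert (5) in (2), and set $x=L(1-t)$ and $A(t)=u(x)$. Brownian scaling gives, for a standard Brownian motion $\mathcal B$,
$$\frac{Q_c^{\rm UN}(f)}{\sigma^2L}=\int_0^L\{\dot u^2+(x-L)u^2\}\,dx+\sqrt{\kappa r}\int_0^Lu^2\,d\mathcal B .$$
Here $\sqrt{\kappa r}=2/\sqrt{\beta_A}$. Since $c$ is regular, Theorem 1 gives the convergence. Enlarging $[0,L]$ to the half-line can only lower the least eigenvalue, which gives the Tracy–Widom bound. Finally, $\int\psi^2/\dot\gamma=\alpha/(3\kappa)$, and Theorem 2 gives the exponent. ∎

### Appendix D. Proof of Theorem 3

*Part 1.* Since $K_{k-l,k}=K_{k-1,k}$, both $v_1$ and $K$ cancel when (A.2) is inserted in (4). With $\Gamma=B+B'+G+\Delta$,
$$\hat\phi(\tilde\rho_l-\hat\rho_1)=\frac1{T-l}\sum_{k>l}(\Gamma_{k-l,k}-\Gamma_{k-1,k}).$$
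By Lemma 3(a), the contributions of $B$, $B'$ and $G$ have second moments $\lesssim\{n(T-l)\}^{-1}$. The contribution of $\Delta$ is at most $U_n$ times a variable with second moment $\lesssim n^{-2}+(nT^2)^{-1}$.

Lag $l$ occupies $2(T-l)$ entries. Summing the squares gives, in Frobenius norm,
$$\hat\phi\tilde C=(\hat\phi-u)I+u\mathbf 1\mathbf 1'+O_p(\tau_n),\qquad u=\hat\phi\hat\rho_1. \tag{D.1}$$
Lemmas 2 and 3 give $u\to\rho\phi$ in probability, and $\tau_n\to0$ because $T=o(n)$. The leading matrix in (D.1) and the matrix $\hat\phi C$ both act as scalars on $\mathbf 1$ and on its orthogonal complement. On each of these spaces the ratio of the scalars tends to one. Since $\|C^{-1}\|=(1-\rho)^{-1}$, the remainder is negligible and the claim follows.

*Part 2.* Put $z_{jk}=R_jR_ke_je_k/\pi_0^2-b^2$ for $j\ne k$. The expansion in the proof of Lemma 2, with the pair weights and $\delta=0$, gives $\hat\phi\to\phi$ and
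$$\hat M_{jk}=v_1+\frac1n\sum_iz_{i,jk}+\Delta_{jk},$$
where $v_1=n^{-1}\sum_ib_i^2$ and $\Delta$ is small.

Given $\xi$, the $z_{jk}$ are centered, and those with disjoint index pairs are independent. On one diagonal, each pair meets at most two others. Hence $\operatorname{var}\sum_{k>l}z_{k-l,k}\lesssim T-l$. So (D.1) holds for $\hat C^{\rm ST}$ with $u=v_1$, and the proof ends as in part 1. ∎

## References

Anderson, T. W. (1957). Maximum likelihood estimates for a multivariate normal distribution when some observations are missing. *Journal of the American Statistical Association* **52**, 200–203.

Chen, C., Shen, B., Zhang, L., Xue, Y., and Wang, M. (2019). Empirical-likelihood-based criteria for model selection on marginal analysis of longitudinal data with dropout missingness. *Biometrics* **75**, 950–965. arXiv:1804.07430.

Chen, C., Wang, M., Wu, R., and Li, R. (2022). A robust consistent information criterion for model selection based on empirical likelihood. *Statistica Sinica* **32**, 1205–1223.

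Cheng, H., Li, H., Yin, Y., and Zhang, Z. (2026). Limiting eigen-structure of spiked sample covariance matrices under missing observations. arXiv:2608.09135.

Diggle, P. J. (1988). An approach to the analysis of repeated measurements. *Biometrics* **44**, 959–971.

Gramacy, R. B., Lee, J. H., and Silva, R. (2007). On estimating covariances between many assets with histories of highly variable length. arXiv:0710.5837.

Hjort, N. L. and Pollard, D. (1993). Asymptotics for minimisers of convex processes. Technical report, arXiv:1107.3806.

Jurczak, K. and Rohde, A. (2017). Spectral analysis of high-dimensional sample covariance matrices with missing observations. *Bernoulli* **23**, 2466–2532. arXiv:1507.01615.

Kwon, Y., Choi, Y.-G., Park, T., Ziegler, A., and Paik, M. C. (2017). Generalized estimating equations with stabilized working correlation structure. *Computational Statistics & Data Analysis* **106**, 1–11.

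Li, H., Pan, G., Yin, Y., and Zhou, W. (2026). Spectral analysis of Gram matrices with missing at random observations: convergence, central limit theorems, and applications in statistical inference. arXiv:2609.02024.

Liang, K.-Y. and Zeger, S. L. (1986). Longitudinal data analysis using generalized linear models. *Biometrika* **73**, 13–22.

Lounici, K. (2014). High-dimensional covariance matrix estimation with missing observations. *Bernoulli* **20**, 1029–1058.

Park, S., Wang, X., and Lim, J. (2021). Estimating high-dimensional covariance and precision matrices under general missing dependence. *Electronic Journal of Statistics* **15**, 4868–4915. arXiv:2006.04632.

Ramírez, J. A., Rider, B., and Virág, B. (2011). Beta ensembles, stochastic Airy spectrum, and a diffusion. *Journal of the American Mathematical Society* **24**, 919–944. arXiv:math/0607331.

Robins, J. M., Rotnitzky, A., and Zhao, L. P. (1995). Analysis of semiparametric regression models for repeated outcomes in the presence of missing data. *Journal of the American Statistical Association* **90**, 106–121.
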